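# Robust Matrix Factorization by Majorization Minimization: No Computable Rate for the Objective Value, Even from a Random Start

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lin, Xu and Zha proved that their algorithm RMF-MM for $L_1$-norm matrix factorization has sufficient decrease and that its limit points are stationary. We show that this guarantee cannot be supplemented by a computable rate for the objective value. For every rank $r\ge2$ we construct one partially observed rational matrix on which RMF-MM simulates a universal counter machine, provided that its steps are exact, its surrogate weights are fixed and its regularization parameter is small. Each input $N$ corresponds to an entire ball of starting points, with radius of order $(N+1)^{-8}$. If the machine runs forever, all runs from the ball converge to a saddle point. If it halts, they all descend a fixed amount below the saddle value. Hence the limiting objective value is uncomputable. From a Gaussian start, the probability of descending below the saddle value is an uncomputable number, and the time needed to come within a certain fixed constant of the limiting value has no computable tail bound.

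**Index Terms**—Matrix factorization, majorization minimization, lower bounds, undecidability

## 1 INTRODUCTION

Robust matrix factorization (RMF) fits a low rank model to data with outliers and missing entries. Given $M\in\mathbb R^{m\times n}$ and a binary mask $W$, the regularized model of [1], [2] minimizes

$$H(X)=\|W\odot(M-UV^T)\|_1+\tfrac\lambda2\|U\|_F^2+\tfrac\lambda2\|V\|_F^2 \tag{1}$$

over $X=(U,V)\in\mathbb R^{m\times r}\times\mathbb R^{n\times r}$. The algorithm RMF-MM [1] repeatedly minimizes a strongly convex majorant of $H$. Its values $H(X_k)$ decrease to a limit $H_\infty$, and its limit points are stationary.

Sufficient decrease tells us how soon some step must be small. It does not tell us when the descent is essentially over, that is, when $H(X_k)\le H_\infty+\eta$. Since $H$ is coercive and piecewise quadratic, one might expect an explicit bound on this time, at least for a fixed matrix and most starting points.

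We prove that no such bound exists. Our contributions are the following.

- (a) For each $r\ge2$ we give a single instance on which no algorithm can approximate $H_\infty$ from $X_0$ to within a certain constant $\eta>0$. On this instance, no computable stopping rule guarantees $H(X_k)\le H_\infty+\eta$.
- (b) The obstruction holds on open balls of starting points, with no symmetry or balance imposed on $(U_0,V_0)$. In particular, RMF-MM converges with positive probability to a point that is not a local minimizer.
- (c) From a Gaussian start, the number $T$ of iterations needed to reach $H_\infty+\eta$ satisfies $\mathbb E\,\varphi(T)=\infty$ for every computable, nondecreasing, unbounded $\varphi$. The probability of descending below the saddle value is as hard to compute as the halting problem.

Like the theorems of [1], these results concern exact minimization of the surrogate with fixed weights. They hold for all sufficiently small $\lambda>0$, with rational parameters in the computability statements. They make no claim about the truncated SVD initialization.

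## 2 RELATED WORK

RMF-MM has been extended to relaxed surrogates [3] and to nonconvex losses [4]. After a diagonal rescaling it is a composite Gauss–Newton method, for which Pauwels [5] proved that bounded runs on semialgebraic problems converge with finite length. That analysis uses the Kurdyka–Łojasiewicz inequality in a neighborhood of the eventual limit. It does not bound the time needed to reach this neighborhood.

Lower bounds for RMF have concerned global optimization, which Gillis and Vavasis [6] proved NP-hard for the unregularized problem in rank one. For local solutions, Fearnley et al. [7] proved that finding KKT points of quadratic programs is CLS-complete. Both results concern decidable problems of growing size. Our instance is fixed, and its global minimum is computable by quantifier elimination.

Davis and Drusvyatskiy [8] studied the avoidance of saddles that lie on an active manifold. They also showed that other nonsmooth saddles can attract open sets. Ours is a saddle of the latter kind, with an undecidable basin.

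Simulation of machines by piecewise affine maps is classical. We borrow from Blondel et al. [9] the device of letting the simulation shrink toward a fixed point. Correcting errors by rounding is used by Graça, Campagnolo and Buescu [10]. The closest result is that of Graça and Zhong [11], who obtain robustly uncomputable basins for specially designed analytic maps and smooth flows. Their examples also tolerate perturbations of the dynamics, which we do not claim. Their discrete simulation uses unbounded states and is not required to decrease an objective. We must work with a prescribed descent method, bounded iterates and steps that tend to zero. Finally, we view observed entries as bars of a framework, following the analogy between matrix completion and rigidity [12].

## 3 PROBLEM FORMULATION

### 3.1 The RMF-MM Iteration

We regard the rows and columns of $M$ as the vertices of a bipartite graph whose edges are the observed entries. The vertices carry the row vectors $u_i,v_j\in\mathbb R^r$ of $U$ and $V$. As in [1], a vertex of degree $k$ has weight $d=(\sqrt k+\epsilon)^2$. We take $0<\epsilon\le1$, so that $k\le d\le4k$ for $k\ge1$.

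A prime denotes the value at the next iterate, and $\Delta$ denotes the increment. Define the bilinear bracket

$$[u,v]=u'\cdot v+u\cdot v'-u\cdot v=u'\cdot v'-\Delta u\cdot\Delta v,$$

and put $\rho_{ij}=[u_i,v_j]-M_{ij}$. One step of RMF-MM chooses $X'$ to minimize

$$\sum_{ij}|\rho_{ij}|+\tfrac\lambda2\|X'\|^2+\tfrac12\|X'-X\|_d^2, \tag{2}$$

where the sum is over edges and $\|X\|_d^2=\sum d_i|u_i|^2+\sum d_j|v_j|^2$. Equivalently, there are multipliers $S_{ij}\in[-1,1]$, equal to the sign of $\rho_{ij}$ when $\rho_{ij}\ne0$, such that

$$(d_i+\lambda)u_i'=d_iu_i-\sum_jS_{ij}v_j,\qquad (d_j+\lambda)v_j'=d_jv_j-\sum_iS_{ij}u_i. \tag{3}$$

The map $X\mapsto X'$ is continuous by strong convexity. It commutes with $X\mapsto XO=(UO,VO)$ for orthogonal $O$. Its fixed points are the stationary points of $H$, because (2) and $H$ have the same directional derivatives at $X$ [1, Proposition 1]. If no vertex is isolated, [1, Theorem 1] gives

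$$H(X)-H(X')\ge\tfrac12\|X'-X\|_d^2\ge\tfrac12\|X'-X\|^2. \tag{4}$$

### 3.2 Counter Machines as Piecewise Linear Maps

A counter machine has finitely many states and finitely many counters with values in $\mathbb N$. Each nonhalting state either increments a counter and jumps, or branches on whether a counter is zero, decrementing it if it is not. The halting state loops on itself.

Fix a machine whose set of halting inputs $N$, placed in the first counter, is complete among recursively enumerable sets [13]. Let $h(N)\le\infty$ be its halting time.

We code a configuration by a vector $\bar a\in\mathbb N^D$. It consists of a coordinate $\bar a_0=1$, the indicators of the states, the counters, and enough zeros to make $D$ even and at least $20r$. Write $\bar a^+$ for the code of the next configuration.

**Proposition 1.** *There is a map $(\Phi,\Psi):\mathbb R^D\to\mathbb R^D\times\mathbb R$ of the form $a\mapsto A_1a+A_2\max(A_3a,0)$, with rational matrices, that has the following property. If $a_0=1$ and $\|a-\bar a\|_\infty\le1/8$ for a code $\bar a$, then*

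$$\Phi_0(a)=1,\qquad\|\Phi(a)-\bar a^+\|_\infty\le\|a-\bar a\|_\infty,$$

*and $\Psi(a)$ equals $1$ if $\bar a$ is halting and $-1$ otherwise.*

*Proof.* Let $\phi(s)=\max(2s-a_0/2,0)-\max(2s-3a_0/2,0)$. For $a_0=1$ this is $0$ when $s\le1/4$ and $1$ when $s\ge3/4$. Thus $\phi(a_i)$ is exactly the indicator of state $i$. Likewise $\phi(a_i-a_j)$ is exactly the indicator that the state is $i$ and counter $j$ is zero.

The next state indicators and the counter increments are linear combinations of these quantities. Let $\Phi$ output those indicators, add those increments to the counter coordinates of $a$, keep $a_0$, and set the padding to zero. Put $\Psi(a)=2\phi(a_{\rm halt})-a_0$. $\square$

## 4 CONSTRUCTING THE INSTANCE

### 4.1 Sketch of the Construction

Two *clock* rows drift slowly toward each other under the regularizer. Each step then commits a linearization error equal to the drift times a small stored signal. The remaining entries act as a circuit that applies $\Phi$ to this error and stores the result. The signal shrinks rapidly, but its direction follows the machine. An output of the circuit holds an unstable *trigger* against a kink of $H$, and releases it if the machine halts.

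The main difficulty is that a general starting point also drifts along the gauge $(U,V)\mapsto(UA,VA^{-T})$, and this drift soon exceeds the signal. We therefore measure signals relative to a moving frame of *anchors*. We then add *ballast* so that the frame settles strictly faster than the clock.

### 4.2 The Mask and the Data

Each row receives a rational *nominal vector* $\alpha_i$, and each column a rational nominal vector $\beta_j$. Together they form a point $X^*=(U^*,V^*)$. An edge is *clean* if $M_{ij}=\alpha_i\cdot\beta_j$, and an *outlier* otherwise. Certain clean edges are designated as *bars*. Let $e_1,\dots,e_r$ be the standard basis.

**Anchors.** There are rows $P_1,\dots,P_r$ and columns $Q_1,\dots,Q_r$ with nominal vectors $e_1,\dots,e_r$. All $r^2$ pairs are joined by bars. To *pin* a vertex in coordinate $b$ means to join it by a bar to anchor $b$ of the opposite side. Every non-anchor vertex is pinned in all coordinates $b\ge3$, and we omit these coordinates when listing signals below.

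**Clocks and registers.** Two clock rows $u_+,u_-$ have nominal vector $e_1$ and are pinned in coordinate 1. There are $D$ register columns with nominal vector $e_1$. Half are joined by a bar to $u_+$ and half to $u_-$. The clocks get no further edges, so they have a common weight $d_c\ge10r$.

All vertices other than the anchors, the clocks and the two trigger vertices are *signal vertices*. For any assignment of vectors $x_i$ to rows and $y_j$ to columns, put

$$\ell_{ij}=x_i\cdot\beta_j+\alpha_i\cdot y_j.$$

A *signal* $\xi$ is such an assignment supported on the signal vertices. We will study the system

$$\begin{aligned}&\ell_e(\xi)=f_e&&\text{for each bar }e\text{ at a signal vertex},\\&\max\{\ell_{g_1}(\xi)-f_{g_1},\ \ell_{g_2}(\xi)-f_{g_2}\}=0&&\text{for each gate }g,\end{aligned} \tag{5}$$

where gates are defined below. Given $a\in\mathbb R^D$, the *standard right side* is $f=\pm a_j$ on the bar from $u_\pm$ to register $j$, and zero elsewhere. It forces $y_{j1}=\pm a_j$. We describe each component by its signal under this right side.

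**Relays and junctions.** A *relay of type* $c\in\mathbb Q$ has nominal vector $e_1+ce_2$ and is pinned in coordinate 2. It is joined by a bar to an earlier vertex whose nominal vector has first coordinate 1. If that vertex has signal $(z_1,z_2)$, the relay has signal $(-z_1-cz_2,0)$. We call the first coordinate its *value*.

A relay attached to a relay has the opposite value, and one attached to anchor 1 has value zero. We attach a type 0 relay to each register. It has value $\mp a_j$, and its equations do not involve $y_{j2}$.

A *junction* has nominal vector $e_1$ and bars to two relays, of types 0 and 1. If their values are $s_1,s_2$, its signal is $(-s_1,s_1-s_2)$. A type $c$ relay attached to it has value $(1-c)s_1+cs_2$. Taking $s_1=0$ gives scalar multiples. We can therefore produce any rational linear combination of available values, on a relay of any type and on either side.

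**Gates.** First create type 0 column relays carrying the coordinates of $A_3a$, and one more carrying zero. Then, for each coordinate $s$ of $A_3a$, create a *gate* row with nominal vector $\omega e_1$, pinned in coordinate 2. Here $\omega>0$ is a small rational. The gate has three edges that are not bars:

- a clean edge $g_1$ to the relay carrying $s$;
- a clean edge $g_2$ to $Q_1$;
- an outlier $g_3$, with entry $\omega-1$, to the relay carrying zero.

By (5) its signal is $(-\omega\max(s,0),0)$. Join the gate by a bar to a new column with nominal vector $e_1$, pinned in coordinate 2. That column has signal $(\max(s,0),0)$ and serves as a type 0 relay.

**Feedback and outputs.** For each register $j$, create a type 1 row relay with value $-\Phi_j(a)-y_{j1}$ and join it to the register by a bar. This forces $y_{j2}=\Phi_j(a)$. Also create a row relay $u_{\rm out}$ and a column relay $v_{\rm out}$, both of type 0 and with value $\Psi(a)$.

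**Ballast.** For each non-anchor vertex created so far, add a vertex with the same nominal vector on the opposite side. Also add $r$ rows and $r$ columns with nominal vectors $Re_1,\dots,Re_r$. Pin all these vertices in all coordinates. With $\sigma=R^2$, we obtain

$$\Sigma:=U^{*T}U^*=V^{*T}V^*\succeq\sigma I. \tag{6}$$

**Trigger.** Add a row $p$ and a column $q$ with nominal vector zero, pinned in coordinate 2. Add the clean edges $(p,Q_1)$ and $(P_1,q)$. These two are called *walls* and are not bars. Finally add the outliers $(p,v_{\rm out})$, $(u_{\rm out},q)$ and $(p,q)$, each with entry 1. The vertices $p$ and $q$ have a common weight $d_p$.

The graph does not depend on $R$, and the $2r$ large ballast vertices have degree $r$. As $4r+1<5r$, we can choose an integer $R$ such that $\sigma\ge10$ and, for all $\omega,\epsilon\le1$,

$$\sum_{i\text{ not a clock}}(d_i+1)\alpha_i^T\alpha_i\preceq5r\sigma I,\qquad\sum_j(d_j+1)\beta_j^T\beta_j\preceq5r\sigma I. \tag{7}$$

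System (5) is triangular. One solves it in order of creation, postponing the coordinates $y_{j2}$ of the registers to the end. For every $f$ it therefore has a unique solution, which is Lipschitz and positively homogeneous in $f$. We write $\mathcal E(a)$ for the solution with the standard right side.

### 4.3 The Active Entries

Let $\mathcal O=\{X^*O:O\text{ orthogonal}\}$.

**Proposition 2.** *One can choose $\omega$ and then $\lambda_0\in(0,1/2]$ so that, for $0<\lambda\le\lambda_0$, the point $X^*$ is stationary. Moreover, for every $X$ near $\mathcal O$ and all multipliers in (3):*

- *(a) $\rho=0$ on every bar;*
- *(b) $\max(\rho_{g_1},\rho_{g_2})=0$ at every gate;*
- *(c) $S=-1$ on the three trigger outliers, and $S>-1$ on the walls.*

*Proof.* Call $S$ an *equilibrium* if it is a valid multiplier for $X=X'=X^*$. This means that $|S_{ij}|\le1$, that $S_{g_3}=1$ at each gate, that $S=-1$ on the trigger outliers, and that

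$$\lambda\langle X^*,\dot X\rangle+\sum S_{ij}\ell_{ij}(\dot X)=0\quad\text{for all }\dot X. \tag{8}$$

We split the displacements $\dot X$ into three subspaces that together span all of them.

The first consists of displacements of $p$ and $q$. There (8) says that $S=1$ on the walls and $S=0$ on the trigger's pins.

The second is spanned by the gauge directions $(U^*G,-V^*G^T)$ and the second coordinates of the clocks. There every $\ell_{ij}$ vanishes. So does $\langle X^*,\dot X\rangle$, by (6). Hence (8) holds automatically.

The third consists of the displacements that vanish on the trigger, on the anchor columns and on the second coordinates of the clocks. On it, all trigger edges have $\ell=0$. The forms $\ell_e$ of the remaining bars and of the edges $g_2$ are a coordinate system for this subspace, by the triangular order above, preceded by the anchor rows and the clocks. If $g_1$ and $g_3$ end at columns $j$ and $j'$, then

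$$\ell_{g_1}=\ell_{g_2}+\omega\dot v_{j1},\qquad\ell_{g_3}=\ell_{g_2}+\omega\dot v_{j'1}.$$

These columns precede all gates. On the dual basis of our coordinate system, $\dot v_{j1}$ and $\dot v_{j'1}$ are therefore independent of $\omega$. Testing (8) on this basis gives

$$S_e=b_e\ \text{ on bars},\qquad S_{g_1}+S_{g_2}+1=b_g\ \text{ at gates}.$$

The right sides involve only the multipliers $S_{g_1}\in[-1,1]$, and their absolute values are at most $C\omega+C_\omega\lambda$. Choose $\omega$ and then $\lambda_0$ to make this bound at most $1/4$.

Setting every $S_{g_1}=-1/2$ now produces an equilibrium. So $X^*$ is a fixed point.

As $X\to X^*$ we have $X'\to X^*$, and every limit of multipliers is an equilibrium. Near $X^*$, compactness therefore gives (c), together with $|S_e|<1$ on bars and $|S_{g_1}+S_{g_2}+1|<1$ at gates. The first inequality proves (a). The second fails if one of $\rho_{g_1},\rho_{g_2}$ is positive or if both are negative, which proves (b). Orthogonal invariance extends this to a neighborhood of $\mathcal O$. $\square$

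## 5 CONVERGENCE ANALYSIS

From now on, constants in $O(\cdot)$ may depend on the instance, on $\lambda$ and on $\epsilon$, but on nothing else. The notation $o(1)$ refers to $X\to\mathcal O$. Set

$$\kappa=\frac{\lambda}{d_c+\lambda},\qquad\theta=1-\kappa.$$

Let $P,Q$ be the $r\times r$ matrices whose rows are the current anchor vectors. Write $u_\pm=\bar u\pm w$. We call $z=(P,Q,\bar u)$ the *frame*, and put $z^*=(I,I,e_1)$. For $z$ near the orbit of $z^*$, let $O$ be the orthogonal matrix that makes $PO$ symmetric positive definite, and put $\hat z=zO-z^*$.

We first study the frame alone. Let $\mathcal X(z)$ be the point with both clocks equal to $\bar u$, all other rows equal to $\alpha_iP$, and all columns equal to $\beta_jQ$. Let $C(z)=0$ denote the equations

$$PQ^T=I,\qquad\bar u\cdot Q_b=e_1\cdot e_b\quad(b\ne2).$$

Define $\Gamma(z)$ as the minimizer over $z'$ of

$$\tfrac\lambda2\|\mathcal X(z')\|^2+\tfrac12\|\mathcal X(z'-z)\|_d^2\quad\text{subject to}\quad C(z)+DC(z)(z'-z)=0. \tag{9}$$

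The constraints are independent near the orbit of $z^*$, so $\Gamma$ is smooth there. It commutes with orthogonal transformations.

**Proposition 3.** *After decreasing $\lambda_0$, the following holds for $0<\lambda\le\lambda_0$. We have $\Gamma(z^*)=z^*$, and there are a norm $\|\cdot\|_\diamond$ and a constant $\theta_1<\theta$ such that $\|\widehat{\Gamma(z)}\|_\diamond\le\theta_1\|\hat z\|_\diamond$ near the orbit of $z^*$.*

*Proof.* Parametrize $\{C=0\}$ by $P=e^ZO$, $Q=P^{-T}$ and $\bar u=(e_1+se_2)P$, with $Z$ symmetric. Let $E_{ab}$ be the matrix units. By (6),

$$\|\mathcal X(z)\|^2=\operatorname{tr}\big[(\Sigma+2s(E_{12}+E_{21})+2s^2E_{22})e^{2Z}\big]+\operatorname{tr}\big[\Sigma e^{-2Z}\big].$$

There is no linear term, so $\Gamma(z^*)=z^*$. The quadratic term is

$$\mathcal H=2s^2+8sZ_{12}+4\operatorname{tr}(\Sigma Z^2)\ge s^2+(4\sigma-8)\|Z\|_F^2.$$

The tangent space $\mathcal T$ of $\{C=0\}$ at $z^*$ consists of the vectors $\dot z=(G,-G^T,e_1G+se_2)$, and $Z$ is the symmetric part of $G$. Thus $\mathcal H\succeq0$ on $\mathcal T$. Its kernel is the tangent space of the orbit, which has dimension $r(r-1)/2$.

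Put $\mathcal M(\dot z)=\|\mathcal X(\dot z)\|_d^2+\lambda\|\mathcal X(\dot z)\|^2$. Differentiating the constraint in (9) shows that $D\Gamma(z^*)$ has range in $\mathcal T$. On $\mathcal T$, the form $\lambda\mathcal H$ is the Lagrangian Hessian for minimizing $\frac\lambda2\|\mathcal X\|^2$ subject to $C=0$. Differentiating the optimality condition of (9) therefore gives

$$D\Gamma(z^*)|_{\mathcal T}=I-\lambda\mathcal M^{-1}\mathcal H.$$

We bound the positive eigenvalues of $\mathcal M^{-1}\mathcal H$ from below. By (7) and $d_c\ge10r$,

$$\frac{\mathcal M}{d_c+\lambda}\le2|e_1G+se_2|^2+\sigma\|G\|_F^2.$$

Consider the subspace of $\mathcal T$ on which $G=Z-(s/\sigma)(E_{12}-E_{21})$. Substitution gives

$$\mathcal H-\frac{\mathcal M}{d_c+\lambda}\ge\Big(\frac2\sigma-\frac2{\sigma^2}\Big)s^2+\Big(4+\frac4\sigma\Big)sZ_{12}+(3\sigma-2)\|Z\|_F^2.$$

For $\sigma\ge10$ this is at least $1.8s^2/\sigma-4.4|sZ_{12}|+2.8\sigma\|Z\|_F^2$. It is positive for $(s,Z)\ne0$, since $\|Z\|_F^2\ge2Z_{12}^2$.

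This subspace has codimension $r(r-1)/2$. By the Courant–Fischer theorem, every positive eigenvalue of $\mathcal M^{-1}\mathcal H$ exceeds $1/(d_c+\lambda)$. These eigenvalues are also bounded above independently of $\lambda$ and $\epsilon$, because $\mathcal M(\dot z)\ge\|\mathcal X(\dot z)\|^2$.

For small $\lambda_0$, the spectrum of $D\Gamma(z^*)$ modulo the orbit directions thus lies in $[0,\theta)$. This is the spectrum of the derivative of $\hat z\mapsto\widehat{\Gamma(z)}$ at zero. Choose a norm in which that derivative has operator norm less than $\theta$. $\square$

Next we complete $z$ to a smooth coordinate system near $\mathcal O$. For signal vertices, put

$$\tilde u_i=u_i-\alpha_iP,\qquad\tilde v_j=v_j-\beta_jQ,\qquad x_i=\tilde u_iQ^T,\qquad y_j=\tilde v_jP^T.$$

These form a signal $\xi$. Let $a_j=y_{j2}$ for the registers, and let $x_{\rm out},y_{\rm out}$ be the first signal coordinates of the two outputs.

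For the clock, put $t=w\cdot Q_2$ and $w^\perp=(w\cdot Q_b)_{b\ne2}$. For the trigger, put $p_b=p\cdot Q_b$ and $q_b=q\cdot P_b$. Finally set

$$\pi=\sum_b(|p_b|+|q_b|),\qquad\zeta=\|\hat z\|_\diamond+|w^\perp|,\qquad\delta=\zeta+t^2+|\xi|+\pi^2.$$

Fix $\theta_2$ with $\max(\theta_1,\theta^2)<\theta_2<\theta$.

**Proposition 4.** *On a neighborhood $\mathcal N$ of $\mathcal O$, one step of RMF-MM satisfies $|\xi'|\le|\xi|$, $|z'-z|=O(\delta)$ and*

$$\zeta'\le\theta_2\zeta+O(t^2+|\xi|+\pi^2),\qquad t'=\theta t+O(\delta), \tag{10}$$

$$\xi'=\mathcal E(\kappa ta)+O(\delta|\xi|), \tag{11}$$

$$p_1'=\frac{\max(0,\ d_pp_1+q_1+y_{\rm out})}{d_p+\lambda}+O(\delta(\pi+|\xi|)),\qquad p_b'=O(\delta(\pi+|\xi|))\ \ (b\ge2). \tag{12}$$

*Formula (12) also holds with $p$ and $q$ exchanged and $x_{\rm out}$ in place of $y_{\rm out}$.*

*Proof.* We use Proposition 2 throughout. Let $\gamma=|z'-z|$, which is $o(1)$ by continuity.

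*Step 1: signals.* The anchor bars give $[\alpha_iP,\beta_jQ]=\alpha_i\cdot\beta_j$ exactly. On an edge of (5) that does not meet a clock, bilinearity therefore gives

$$\rho_{ij}=[\tilde u_i,\beta_jQ]+[\alpha_iP,\tilde v_j]+[\tilde u_i,\tilde v_j]=\ell_{ij}(\xi')+O\big((\gamma+|\xi|)(|\xi|+|\xi'|)\big). \tag{13}$$

Here $\tilde u$ and $\tilde v$ are zero at anchors. On the bar from $u_\pm$ to register $j$, the pin $[u_\pm,Q_1]=1$ gives

$$\rho=u_\pm\cdot\tilde v_j'+\Delta u_\pm\cdot\tilde v_j=y_{j1}'+o(1)(|\xi|+|\xi'|). \tag{14}$$

So $\xi'$ solves (5) with a right side of size $o(1)(|\xi|+|\xi'|)$. Hence $|\xi'|\le|\xi|$.

*Step 2: clocks.* Each register equals $Q_1+O(|\xi|)$. Thus (3) reads

$$(d_c+\lambda)u_\pm'=d_cu_\pm-\sum_{b\ne2}\nu_b^\pm Q_b+O(|\xi|),$$

where $\nu_b^\pm$ is the multiplier of pin $b$, plus those of the register bars when $b=1$. The pins give $[w,Q_b]=0$, that is, $w'\cdot Q_b=-w\cdot\Delta Q_b$ for $b\ne2$. Subtract the two clock equations and take inner products with these $Q_b$. Their Gram matrix is near the identity, so

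$$|\nu^+-\nu^-|+|w'-\theta w|=O(|w^\perp|+\gamma|w|+|\xi|). \tag{15}$$

*Step 3: trigger.* For $p$, equation (3) reads

$$(d_p+\lambda)p'=d_pp+q+\tilde v_{\rm out}+\sum_b\mu_bQ_b, \tag{16}$$

where $\mu_1=1-S_{\rm wall}\ge0$ and, for $b\ge2$, $-\mu_b$ is the multiplier of pin $b$. We also have

$$[p,Q_b]=0\ \ (b\ge2),\qquad[p,Q_1]\ge0,\qquad\mu_1[p,Q_1]=0. \tag{17}$$

Thus $\mu$ is supported on the indices with $[p,Q_b]=0$. Inner products of (16) with those $Q_b$ give $\mu=O(\pi+|\xi|)$, and then $p'=O(\pi+|\xi|)$. The same argument applies to $q$.

*Step 4: frame.* Take the inner product of (3) with $\mathcal X(\dot z)$, where $|\dot z|\le1$, and sum over all vertices. The terms without multipliers sum to

$$\lambda\langle\mathcal X(z'),\mathcal X(\dot z)\rangle+\langle\mathcal X(z'-z),\mathcal X(\dot z)\rangle_d+O(|\xi|),$$

because the contributions of $\pm w$ and $\pm w'$ cancel.

An edge contributes $S_{ij}(\dot u_i\cdot v_j+u_i\cdot\dot v_j)$. Up to $O(|\xi|)$, the sum of these contributions is a linear combination of the components of $DC(z)\dot z$, plus two extra terms:

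- The clock edges leave $\sum_{b\ne2}(\nu_b^+-\nu_b^-)\,w\cdot\dot Q_b$. This is $O(|w|^2+|\xi|)$ by (15).
- The trigger edges leave $-\sum_b\mu_b\,p\cdot\dot Q_b$ and its analogue for $q$. These are $O(\pi^2+|\xi|)$ by Step 3.

So $z'$ satisfies the optimality condition of (9) up to these errors. It satisfies the constraint of (9) exactly, by the anchor bars and the clock pins. Strong convexity yields

$$z'=\Gamma(z)+O(|w|^2+|\xi|+\pi^2).$$

We have $|w|^2=O(t^2+\zeta^2)$ and $\Gamma(z)-z=O(\zeta)$. Hence $\gamma=O(\delta)$.

For $b\ne2$ we have $w'\cdot Q_b'=\Delta w\cdot\Delta Q_b=o(1)\delta$. Together with Proposition 3, this proves the first part of (10). The second part follows from (15).

*Step 5: refinement.* We have $Q=P+O(\zeta)$, $Q^{-T}=P+O(\zeta)$ and $\bar u=P_1+O(\zeta)$. Hence $w=tP_2+O(\zeta)$, and

$$u_\pm=P_1'+O(|t|+\delta),\qquad\Delta u_\pm=\mp\kappa tP_2+O(\delta).$$

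Equation (14) becomes

$$\rho=y_{j1}'\mp\kappa ta_j+O\big(\delta|\xi|+(|t|+\delta)|\xi'|\big).$$

With (13) and the Lipschitz property of (5), this first gives $|\xi'|=O((|t|+\delta)|\xi|)$. Substituting this bound back gives (11), because $t^2\le\delta$.

Finally, the inner product of (16) with $Q_1$ gives

$$(d_p+\lambda)[p,Q_1]=d_pp_1+q_1+y_{\rm out}+\mu_1+O(\delta(\pi+|\xi|)).$$

Now (17) and $p_b'=[p,Q_b]+\Delta p\cdot\Delta Q_b$ give (12). $\square$

We can now prove that the simulation works on open sets. Write $H^*=H(X^*)$.

**Theorem 1.** *Let $r\ge2$, and let $(W,M)$ and $\lambda_0$ be as above. For every $\lambda\in(0,\lambda_0]$ and $\epsilon\in(0,1]$ there are rationals $\eta,\tau_0>0$ and open balls $B_N$, $N\in\mathbb N$, of radius $\tau_0^4(N+1)^{-8}$ and with rational centers computable from $N$, such that:*

- *(a) The points of $\mathcal O$ are stationary and are not local minimizers.*
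- *(b) If $h(N)=\infty$, every run of RMF-MM from $B_N$ converges to a point of $\mathcal O$. In particular $H_\infty=H^*$.*
- *(c) If $h(N)<\infty$, every run from $B_N$ satisfies $H(X_k)\ge H^*-\eta/2$ for all $k\le h(N)$, and $H_\infty\le H^*-2\eta$.*

*Proof.* Stationarity was shown in Proposition 2. Change $X^*$ by setting $p=q=se_1$ with $0<s<1$. The changes on the walls cancel those on the two output outliers, and $H$ becomes $H^*-(1-\lambda)s^2$. This proves (a).

*The balls.* Let $\bar a^k$ code the $k$th configuration on input $N$. Put

$$h=h(N),\qquad L_k=N+k+1,\qquad\tau=\tau_0/(N+1)^2,$$

so that $\|\bar a^k\|_\infty\le L_k$. The center of $B_N$ has

$$z=z^*,\quad w=\tau e_2,\quad p=q=0,\quad a=\tau^3\bar a^0,\quad x_{\rm out}=y_{\rm out}=-\tau^3,$$

and all its other signal coordinates are zero. The radius is $\tau^4$. Below, $\tau_0$ is taken small, independently of $N$.

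*The simulation.* Let $a^k$ be the register vector at iteration $k$, and let $s_k=a_0^k$. We claim that for a constant $K$ and all finite $k\le h+1$:

1. $|\xi_k|+\pi_k\le\tau^2\theta^{2k}$ and $\frac12\tau\theta^k\le t_k\le2\tau\theta^k$.
2. $s_k>0$, $|\xi_k|\le KL_ks_k$ and $\|a^k/s_k-\bar a^k\|_\infty\le1/8$.
3. Both outputs lie within $s_k/2$ of $-s_k$ if $k\le h$, and within $s_k/2$ of $s_k$ if $k=h+1$.
4. $(d_p+1)\pi_k\le s_k/4$.

At $k=0$, all coordinates are within $O(\tau^4)$ of those of the center. Hence $\|a^0/s_0-\bar a^0\|_\infty=O(\tau L_0)=O(\tau_0)$, and the claim holds for large $K$. We also take $K$ so large that $|\mathcal E(a)|\le(K-1)L$ whenever $\|a\|_\infty\le2L$.

Suppose that the claim holds up to some $k\le h$. Item 1 and (10) give successively $\zeta_j=O(\tau^2\theta_2^j)$ for $j\le k+1$, because $\theta^2<\theta_2$. In particular $X_0,\dots,X_k\in\mathcal N$. With $\varrho=\theta_2/\theta<1$, we get

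$$\delta_j=O(\tau^2\theta_2^j),\qquad\delta_j/t_j=O(\tau\varrho^j)\qquad(j\le k).$$

Summing the recursion for $t$ gives $t_{k+1}\theta^{-k-1}=\tau+O(\tau^2)$, which is the second half of item 1.

By (11) and homogeneity,

$$\frac{\xi_{j+1}}{\kappa t_js_j}=\mathcal E(a^j/s_j)+O(\tau\varrho^jL_j).$$

Register 0 yields $s_{j+1}=\kappa t_js_j(1+O(\tau\varrho^jL_j))>0$. Therefore

$$\frac{\xi_{j+1}}{s_{j+1}}=\mathcal E(a^j/s_j)+O(\tau\varrho^jL_j^2). \tag{18}$$

These errors are summable, since $\sum_{j\ge0}\tau\varrho^jL_j^2=O(\tau_0)$. By Proposition 1, $\Phi$ does not enlarge earlier errors. Hence $\|a^{k+1}/s_{k+1}-\bar a^{k+1}\|_\infty=O(\tau_0)$, and (18) proves items 2 and 3 at $k+1$.

By items 3 and 4 at time $k$, the maxima in (12) vanish for both $p$ and $q$. Thus

$$\pi_{k+1}=O(\delta_kL_ks_k)=O(\tau_0)\,s_{k+1},$$

which is item 4. Equations (11) and (12) also give $|\xi_{k+1}|+\pi_{k+1}=O(\tau)(|\xi_k|+\pi_k)$. This completes item 1 and the induction.

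*If the machine does not halt.* The claim then holds for all $k$. Since $\sum\delta_k<\infty$, the frame $z_k$ converges. Also $\zeta_k,t_k,\xi_k,\pi_k\to0$. This proves (b).

*If the machine halts.* Put $\Pi=p_1+q_1$ and $s=s_{h+1}$. At time $h+1$, both maxima in (12) are at least $s/4$. As $t_{h+1}L_{h+1}=O(\tau_0)$, equations (11) and (12) give

$$\Pi_{h+2}\ge\frac{s}{4(d_p+1)},\qquad|\xi_{h+2}|+(\pi_{h+2}-\Pi_{h+2})=O(\tau_0s).$$

So $X_{h+2}$, which is within $O(\tau)$ of $\mathcal O$, satisfies

$$\Pi>0,\qquad|\xi|\le\Pi/8,\qquad\pi\le2\Pi. \tag{19}$$

Suppose that $X\in\mathcal N$ satisfies (19). Then (12) gives

$$(d_p+\lambda)\Pi'\ge(d_p+1)\Pi-2|\xi|-O(\delta\Pi).$$

Recall that $\lambda\le1/2$. After shrinking $\mathcal N$, independently of $N$ and $\tau_0$, we obtain

$$\Pi'\ge(1+g)\Pi,\qquad g=1/(8d_p+4). \tag{20}$$

Also $\Pi'=O(\Pi)$, $\pi'\le\Pi'+O(\delta\Pi)$ and $|\xi'|\le|\xi|$. So $X'$ again satisfies (19).

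To control the other coordinates, put $\psi=|t|+B\zeta$. For a large constant $B$ and small $\mathcal N$, equation (10) gives

$$\psi'\le(1-\kappa/2)\psi+O(\Pi).$$

Fix a small constant $\chi>0$. As long as $\Pi$ stays below $\chi$, and for one further step, these estimates give $\psi+|\xi|+\pi=O(\tau_0+\chi)$. For small $\chi$ and $\tau_0$, the iterates therefore remain in $\mathcal N$ up to and including the first $k\ge h+2$ with $\Pi_k\ge\chi$. Such a $k$ exists by (20).

At that step, $\Pi_{k+1}-\Pi_k\ge g\chi$. Since $\Pi$ is a polynomial in $X$, it follows that $\|X_{k+1}-X_k\|\ge c\chi$ for a constant $c>0$. Choose a positive rational $\eta\le c^2\chi^2/6$. By (4), this step decreases $H$ by at least $3\eta$.

The number $\eta$ does not depend on $N$ or $\tau_0$. For $k\le h$ the iterates are within $O(\tau_0)$ of $\mathcal O$. A last reduction of $\tau_0$ thus ensures $|H(X_k)-H^*|\le\eta/2$ for these $k$. Monotonicity gives $H_\infty\le H^*+\eta/2-3\eta\le H^*-2\eta$, proving (c). $\square$

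**Remark.** The choice $\lambda=20/(m+n)$ of [1] is covered by appending unobserved rows until $20/(m+n)\le\lambda_0$. Each step multiplies such a row by $\epsilon^2/(\epsilon^2+\lambda)$. These rows affect no other variable and contribute $O(\tau_0^8)$ to $H$ along the runs above.

For the final theorem, define

$$E=\{X_0:H_\infty<H^*\},\qquad T(X_0)=\min\{k:H(X_k)\le H_\infty+\eta\}.$$

The time $T$ is finite for every $X_0$.

**Theorem 2.** *In the setting of Theorem 1, let $\lambda$ and $\epsilon$ be rational.*

- *(a) The set of rational points of $E$ is complete among recursively enumerable sets. No algorithm, given a rational $X_0$, approximates $H_\infty$ with error less than $\eta$, or outputs an integer $k\ge T(X_0)$.*

*Now let $X_0$ have independent standard Gaussian entries.*

- *(b) The real number $\Pr(X_0\in E)$ is Turing equivalent to the halting problem.*
- *(c) Although $\Pr(T>k)\to0$, no computable sequence of positive rationals $b_k\to0$ satisfies $\Pr(T>k)=O(b_k)$. Moreover, $\mathbb E\,\varphi(T)=\infty$ for every computable, nondecreasing, unbounded $\varphi:\mathbb N\to\mathbb N$.*

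*Proof.* By monotonicity, $E$ is the increasing union of the open sets $E_k=\{X_0:H(X_k)<H^*\}$. The step (2) is semialgebraic with algebraic coefficients. Tarski's quantifier elimination [14] therefore computes a description of $E_k$ from $k$.

(a) The rational points of $E$ can thus be enumerated. By Theorem 1, the center of $B_N$ lies in $E$ exactly when $h(N)<\infty$. This proves completeness.

At that center, comparing an approximation of $H_\infty$ with $H^*-\eta$ would decide halting. So would an integer $k\ge T$, since $T>h(N)$ whenever $h(N)$ is finite.

(b) The Gaussian measures of the open sets $E$, $E\cap B_N$ and $E\setminus\overline{B_N}$ can be approximated from below, uniformly in $N$. To do so, enumerate the closed dyadic cubes contained in the corresponding subsets of some $E_k$. In particular, a halting oracle computes $\Pr(E)$.

Conversely, the last two measures sum to $\Pr(E)$. Knowing $\Pr(E)$ therefore lets us compute $\Pr(E\cap B_N)$ to any accuracy. This number is zero if $h(N)=\infty$. Otherwise it equals the computable positive number $\Pr(B_N)$. So $\Pr(E)$ decides halting.

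(c) Suppose that $\Pr(T>k)\le Cb_k$ for all $k$, with $C$ an integer. Given $N$, search for a $k$ with $Cb_k<\Pr(B_N)$. If $k\le h(N)<\infty$, then $T>k$ throughout $B_N$, which is impossible. Running the machine for $k$ steps would thus decide whether it halts.

If $\mathbb E\,\varphi(T)$ were finite, Markov's inequality would give such a bound with $b_k=1/(1+\varphi(k))$. $\square$

## 6 CONCLUSION

In every rank $r\ge2$ there is a fixed instance on which, for small $\lambda$, the convergence theorem for exact RMF-MM cannot be strengthened in two natural ways. Stationarity cannot be replaced by local minimality, even for almost every start. Convergence of the objective value cannot be given a computable rate, even in probability. An explicit rate for the value must therefore rest on further assumptions about the data, the parameters or the initialization.

The instance is specially designed, and its signals shrink faster than geometrically. The result thus limits what can be proved about the algorithm, and does not describe its behavior in floating point. We leave open the case of rank one, the truncated SVD initialization with $M$ as the input, and generically perturbed data.
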